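\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\vspace{0.5em}\noindent\textbf{Step #1:}}

\begin{document}
\begin{center}
{\bf\LARGE Gaussian Process Priors and Consistency\\[0.3em] in the Supremum Metric}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study when logistic Gaussian process priors are consistent in the supremum metric. On the torus, ordinary smooth priors, such as the Mat\'ern, are consistent at every positive continuous density. Supersmooth priors, such as the squared exponential, are inconsistent at a generic one, although they are $\LL_1$ consistent at all of them. For the squared exponential prior in dimension $d\ge3$, the critical H\"older exponent is $(d-1)/2$. Learning the length scale is no remedy: for the adaptive prior of van der Vaart and van Zanten on the unit cube, there is a dense set of positive continuous densities at which the posterior law of $\sup|\log f|$ escapes to infinity almost surely. The reason is that a supersmooth posterior acts like the sinc kernel, and so inherits the divergence of Fourier series.
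\end{abstract}

\textsl{Keywords:} logistic Gaussian process, posterior inconsistency, sinc kernel, spherical partial sums.

\section{Introduction}

Let $X_1,X_2,\ldots$ be independent with density $f_0$, and let $\Pi_n$ be the posterior, given $X_{1:n}$, of a prior $\Pi$ on densities. Kullback--Leibler support yields weak consistency \citep{Schwartz}, and much is known about what must be added to obtain $\LL_1$ consistency \citep{BSW,GGR,BW}. To read the height of a peak or a trough from the posterior, one needs more, namely
\begin{equation}\label{cons}
\Pi_n\big(\|f-f_0\|_\infty>\varepsilon\big)\to0\quad\text{a.s., for all }\varepsilon>0 .
\end{equation}

\citet{HW} approach \eqref{cons} through the sinc smoothed density $f_R$, in which the frequencies above $R$ are deleted. Weak convergence controls $f_R-f_{0,R}$. They control $f-f_R$ by taking $f$ supersmooth or ordinary smooth, with a sample size dependent prior on its scale, and they assume that $f_{0,R}\to f_0$ uniformly at rate $1/R$. Their message is that the supremum metric need be no harder than $\LL_1$. This raises a question about the fixed priors used in practice. If such a prior has smooth draws and is $\LL_1$ consistent, does \eqref{cons} hold whenever $f_0$ is continuous and positive?

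We answer this for the logistic Gaussian process prior $f=e^W/\int e^W$ of \citet{Leonard} and \citet{Lenk}, with $W$ stationary. A fixed prior of this kind with full support is $\LL_1$ consistent at every positive continuous density \citep{TG,VZ08}. With a squared exponential covariance and a random length scale, it attains the minimax Hellinger rate, up to logarithms, on all H\"older classes at once \citep{VZ09}. We prove the following.
\begin{itemize}
\item On the torus, ordinary smooth priors satisfy \eqref{cons} at every positive continuous density. Supersmooth priors satisfy it only on a meagre set (Theorem~\ref{thm:dich}).
\item On the cube, the squared exponential prior with a random length scale fails \eqref{cons}, almost surely and along the whole sequence, at a dense set of densities. At the same densities, no polynomial choice of the length scale succeeds, even one made by an oracle (Theorem~\ref{thm:scale}).
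\item For the fixed squared exponential prior on the torus with $d\ge3$, \eqref{cons} holds for all positive $\beta$-H\"older densities if $\beta>(d-1)/2$, and fails for some if $\beta<(d-1)/2$ (Theorem~\ref{thm:holder}). So it fails at Lipschitz densities when $d\ge4$, and at twice differentiable ones when $d\ge6$.
\end{itemize}

All three results come from one equation. If $\lambda$ is the spectral density of $W$, a posterior draw $w\approx\log f$ satisfies
\begin{equation}\label{heur}
w-Sw\approx S(f_0-e^w),\qquad\text{where $S$ has Fourier multiplier }\frac{n\lambda}{1+n\lambda}.
\end{equation}
If $\lambda$ decays polynomially, $S$ is a well behaved kernel smoother. If $\lambda$ decays rapidly, $S$ is nearly a sharp frequency cutoff. The sinc kernel, a device of proof for Ho and Walker, is then what the posterior actually applies to the data.

Supremum norm contraction rates for H\"older densities have been obtained mostly for priors built from wavelets or histograms \citep{GN,Castillo,Naulet}; see \citet{HRS} on adaptation, and \citet{YBP} on Gaussian regression with polynomially decaying spectra. In regression $S$ is the equivalent kernel of \citet{Silverman}, and \citet{SW} observed that for the squared exponential covariance it approaches the sinc kernel. This covariance is known to give slow rates when it is not rescaled \citep{VZ11}, and to give overconfident credible sets \citep{HS,KO}. We know of no earlier example of a prior in routine use which is $\LL_1$ consistent at a positive continuous density and yet violates \eqref{cons}.

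Section~\ref{sec:init} sets up the model and makes \eqref{heur} precise. Section~\ref{sec:ill} works through the simplest case of inconsistency. The three theorems are stated and proved in Section~\ref{sec:gen}, and Section~\ref{sec:disc} notes what remains open.

\section{Assumptions and Initial Results}\label{sec:init}

The sample space $D$ is either the cube $[0,1]^d$ or the torus $\T^d=\R^d/\mathbb{Z}^d$. Let $\mathcal D$ be the set of continuous, strictly positive densities on $D$, with the supremum metric. It is a Baire space. We write $w_0=\log f_0$, $\jb{x}=(1+|x|^2)^{1/2}$, and $\mathbb P_n$ for the empirical measure. The norm $\|\cdot\|_\infty$ of $f$, $W$ or $w$ is taken over $D$. The notation $\lesssim$ hides constants that do not depend on $n$.

Let $\lambda$ be a positive, continuous, integrable and radially nonincreasing function on $\R^d$. For the cube, $W$ is the centered Gaussian process on all of $\R^d$ with covariance $\int e^{2\pi i\xi\cdot(x-y)}\lambda(\xi)\,d\xi$. For the torus, this integral, and every integral over frequencies below, is replaced by a sum over $\mathbb Z^d$. The prior is the law of $f=e^W/\int_De^W$. The next definition adapts the two classes of \citet{HW} to the spectral density.

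\begin{definition}
(1) The prior is supersmooth if $\lambda(t\xi)/\lambda(\xi)\to0$ as $|\xi|\to\infty$, for every $t>1$.

\noindent(2) The prior is ordinary smooth if $\lambda(\xi)\asymp\jb{\xi}^{-s}$ for some $s>d$, and $|\partial^\mu\lambda(\xi)|\lesssim\lambda(\xi)\jb{\xi}^{-|\mu|}$ for $|\mu|\le d$.
\end{definition}

Mat\'ern priors are ordinary smooth. The main supersmooth example, and the only prior we use on the cube, is the squared exponential prior $\Pi^a$ with inverse length scale $a$ and fixed variance $\tau^2$:
\begin{equation}\label{se}
\lambda_a(\xi)=\tau^2a^{-d}e^{-\pi|\xi|^2/a^2}.
\end{equation}
On $\R^d$ its covariance is $\tau^2e^{-\pi a^2|x-y|^2}$.

It is convenient to remove the normalizing constant. Put $w=W+c$ with $c\in\R$, and consider probability measures of the form
\begin{equation}\label{Q}
Q(dW,dc)\propto e^{\ell(w)}\,\Pi(dW)\,dc,\qquad \ell(w)=\sum_{i=1}^nw(X_i)-n\int_D\Psi(x,w(x))\,dx,
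\end{equation}
where $\Psi$ is convex and twice differentiable in its second argument. Primes denote derivatives in that argument. Let $Q_n$ be the measure with $\Psi(x,y)=e^y$. Changing variables from $c$ to $\Gamma=\int_De^w$ shows that, under $Q_n$, the process $W$ has law $\Pi_n$, and $\Gamma$ is an independent gamma variable with shape and rate $n$. Hence $w=\log f+\log\Gamma$, with $\log\Gamma\to0$ in probability, and we may study $w$ in place of $\log f$.

For $\kappa>0$, let $S$ be convolution with the kernel $k$ whose Fourier transform is
\[
\sigma(\xi)=\frac{\kappa n\lambda(\xi)}{1+\kappa n\lambda(\xi)} .
\]
On the torus we redefine $\sigma(0)=1$, so that $W-SW=w-Sw$. Unless stated otherwise, $\kappa=1$. Put $V=\int\sigma$. Then $|k|\le V$ and $\|k\|_2^2\le V$.

\begin{lemma}\label{lem:score}
Let $Q$ be as in \eqref{Q}. Let $E$ be an event on which $\Psi''(x',w(x')+y')\le A$ for all $x'\in D$ and $|y'|\le1$. Define
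\[
Y(x)=\kappa(W-SW)(x)-S\big(\mathbb P_n-\Psi'(\cdot,w)1_D\big)(x).
\]
Then, for any data, any $x\in D$ and $0<y\le\kappa+A$,
\[
Q\big(E,\ |Y(x)|>y\big)\le2\exp\Big(-\frac{ny^2}{2(\kappa+A)V}\Big).
\]
\end{lemma}

\begin{proof}
Let $v=k(x-\cdot)$ and $N=\kappa n(W-SW)(x)$. On the cube, the identity $\kappa n(1-\sigma)\lambda=\sigma$ shows that the prior covariance of $N$ with $W(\cdot)$ is $v$. On the torus it is $v-1$. In both cases $\operatorname{Var}N=\kappa n\int\sigma(1-\sigma)\le\kappa nV$. The Cameron--Martin formula, together with the translation invariance of $dc$, gives
\[
\int\exp\big\{\ell(w-tv)-\ell(w)+tN-\tfrac12t^2\operatorname{Var}N\big\}\,dQ=1 .
\]
On $E$, for $|t|V\le1$, Taylor's formula gives
\[
\ell(w-tv)-\ell(w)\ge-tn\,S\big(\mathbb P_n-\Psi'(\cdot,w)1_D\big)(x)-\tfrac12t^2nAV .
\]
Thus $\int_Ee^{tnY(x)}dQ\le\exp\{t^2n(\kappa+A)V/2\}$. Apply Markov's inequality with $t=\pm y/\{(\kappa+A)V\}$.
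\end{proof}

We replace $\mathbb P_n$ by $f_0$ using Bernstein's inequality: for $0<y\le1$,
\begin{equation}\label{bern}
P_0^\infty\big(|S(\mathbb P_n-f_01_D)(x)|>y\big)\le2\exp\big(-ny^2/(CV)\big),
\end{equation}
where $C$ depends only on $\|f_0\|_\infty$. The next lemma says that \eqref{heur} is stable in $\LL_2$.

\begin{lemma}\label{lem:mono}
If $U\in\LL_2$ and $Z=qU$ for a function $q$ with $1/A\le q\le A$, then
\[
\|U\|_2\le3A^2\,\|(1-S)U+SZ\|_2 .
\]
\end{lemma}

\begin{proof}
Put $F=U-Z$ and $H=(1-S)U+SZ$. Then $U=H+SF$ and $Z=H-(1-S)F$. Since $\sigma(1-\sigma)\ge0$,
\[
A^{-1}\|U\|_2^2\le\int UZ=\int HZ+\int H\,SF-\int SF\cdot(1-S)F\le(2A+1)\|H\|_2\|U\|_2 .\qedhere
\]
\end{proof}

There is no such stability in the supremum metric. The following lemma is a nonlinear form of Fej\'er's example of a divergent Fourier series \citep[Chapter VIII]{Zygmund}. In the language of \citet{BS}, it gives an almost constant function whose information projection onto a trigonometric exponential family has a tall spike.

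\begin{lemma}\label{lem:pattern}
For every $M\ge1$ and $0<r\le1/2$ there are an integer $m\ge1$ and real trigonometric polynomials $b,g$ of period one, such that $b$ has degree at most $m$, $g$ has no frequency in $[-m,m]$, and
\[
b(0)\ge M,\qquad p:=e^b-g\ \text{ satisfies }\ |p-1|\le r .
\]
Moreover, $p$ is not constant.
\end{lemma}

We call $(m,b,g,p)$ a \emph{pattern} of height $M$ and amplitude $r$.

\begin{proof}
Let $I(y)=\int_0^1e^{y\cos2\pi\theta}d\theta$. Since $e^{-T}I(T)\to0$, we can fix $T$ with $T-\log I(T)\ge M+1$. Uniformly in $|y|\le T$ and $\theta$,
\[
e^{y\cos2\pi\theta-\log I(y)}=1+\sum_{j\ge1}\psi_j(y)\cos2\pi j\theta,
\]
where the $\psi_j$ are continuous and $\psi_1(0)=0$. Truncate this series, and approximate $\log I$ and the $\psi_j$ by real polynomials $L$ and $P_j$. We can do this so that $|L(T)-\log I(T)|\le1$, $P_1(0)=0$, and
\[
F(z,\theta)=\exp\big\{\operatorname{Re}(\bar ze^{2\pi i\theta})-\operatorname{Re}L(z)\big\}-1-\sum_{j=1}^{q}\operatorname{Re}\big(P_j(z)e^{2\pi ij\theta}\big)
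\]
satisfies $|F|\le r/2$ for real $z\in[-T,T]$. By uniform continuity there is $\epsilon>0$ such that $|F|\le r$ for complex $z$ with $|z|\le T$ and $|\operatorname{Im}z|\le\epsilon$. Let
\[
z(t)=T\,\Big(\sum_{l=1}^J\frac1l\Big)^{-1}\sum_{l=1}^J\frac{e^{2\pi ilt}}{l}.
\]
Then $|z(t)|\le T=z(0)$. The partial sums of $\sum_l\sin(2\pi lt)/l$ are uniformly bounded, so $|\operatorname{Im}z(t)|\le\epsilon$ if $J$ is large. Take $m\ge J(1+\deg L)$, and set
\[
b(t)=\operatorname{Re}\big(\overline{z(t)}e^{2\pi imt}\big)-\operatorname{Re}L(z(t)),\qquad
g(t)=\sum_{j=1}^q\operatorname{Re}\big(P_j(z(t))e^{2\pi ijmt}\big).
\]
The frequency conditions hold because $z$ has only the frequencies $1,\ldots,J$ and $P_1(0)=0$. Also $b(0)=T-L(T)\ge M$ and $p(t)-1=F(z(t),mt)$.

If $p$ were constant, then $\int(e^b-p)(b-\log p)=\int g\,(b-\log p)=0$. This would force $b\equiv\log p<1$, which is false.
\end{proof}

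For the positive results we must exclude solutions of \eqref{heur} far from $w_0$. For $0<\delta\le1$, let $\Phi$ be the $C^2$ function which equals $e^y$ on $[-\delta,\delta]$ and is quadratic on each side of this interval. Thus $e^{-\delta}\le\Phi''\le e^{\delta}$. Let $\widetilde Q_n$ be the measure \eqref{Q} with
\[
\Psi(x,y)=f_0(x)\,\Phi(y-w_0(x)).
\]
Lemma~\ref{lem:score} applies to $\widetilde Q_n$ with $E$ the whole space.

\begin{lemma}\label{lem:convex}
Consider a fixed supersmooth or ordinary smooth prior on $\T^d$, and let $f_0\in\mathcal D$.

\noindent(1) For some $\gamma>0$ and all large $n$, $\widetilde Q_n(\|w\|_{C^\gamma}>n^3)\le e^{-n}$.

\noindent(2) If, almost surely, $\widetilde Q_n(\|w-w_0\|_\infty>\varepsilon)=O(n^{-5})$ for every $\varepsilon>0$, then \eqref{cons} holds.
\end{lemma}

\begin{proof}
(1) The paths of $W$ lie in $C^\gamma$ for some $\gamma>0$, and $\|W\|_{C^\gamma}$ has Gaussian tails by Fernique's theorem. Since $\Psi(x,y)\ge2|y|-C$, we have $\ell(w)\le n(3\|W\|_\infty-|c|+C)$. The normalizing constant is at least $e^{-Cn}$, as is seen by restricting to $\|W\|_\infty\le1$, $|c|\le1$. Hence the events $\|W\|_{C^\gamma}>n^2$ and $|c|>n^2$ have probability $O(e^{-n^2})$.

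(2) Let $F(t)=Q_n(\|w-w_0\|_\infty\le t)$. Since $|\log f|\le2\|W\|_\infty$, the same reasoning gives $\Pi_n(\|W\|_\infty>n^2)\to0$, and so $F(n^4)\to1$. The measures $Q_n$ and $\widetilde Q_n$ are proportional on $\{\|w-w_0\|_\infty\le\delta\}$. For $\varepsilon\le\delta/2$ this gives $\log F(2\varepsilon)-\log F(\varepsilon)=O(n^{-5})$. Finally, $Q_n$ has a log-concave density with respect to the product of a Gaussian and a Lebesgue measure, so $\log F$ is concave \citep{Borell}. Therefore $\log F(n^4)-\log F(\varepsilon)=O(1/n)$, and $F(\varepsilon)\to1$.
\end{proof}

\section{Illustration}\label{sec:ill}

We first show how the lemmas combine for a fixed supersmooth prior on $\T^d$. The claim is that every $f_0$ in a residual subset of $\mathcal D$ satisfies
\begin{equation}\label{blow}
\liminf_{n\to\infty}\ \mathbb E_{f_0}\,\Pi_n\big(\|\log f\|_\infty\le M\big)=0\quad\text{for every }M.
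\end{equation}
This rules out \eqref{cons}, even in probability, for every $\varepsilon<\min f_0$.

\step{1} Let $E=\{\|w\|_\infty\le M+1\}$ and $\Xi=(1-S)w-S(f_0-e^w)$. The function $\lambda$ decays faster than any power, and $\sigma\le(n\lambda)^{1/4}$ away from the origin. So $V\lesssim n^{1/4}$. On $E$ we have $|\Xi|\lesssim V$. Lemma~\ref{lem:score} and \eqref{bern}, with $y=n^{-1/4}$, therefore give
\begin{equation}\label{resid}
\sup_x\ \mathbb E_{f_0}\int_E\Xi(x)^2\,dQ_n\lesssim n^{-1/2},
\end{equation}
uniformly over densities $f_0$ with a common upper bound.

\step{2} Define $R\to\infty$ by $n\lambda(\xi)=1$ for $|\xi|=R$. By supersmoothness, for each $t>1$ we have $\sigma\to1$ uniformly on $|\xi|\le R/t$, and $\sigma\to0$ uniformly on $|\xi|\ge tR$.

Take any $f_*\in\mathcal D$, and a pattern of amplitude $r$ and height $M+\|\log f_*\|_\infty+4$. We rescale the pattern so that the cutoff $R$ falls between $b$ and $g$. With $\omega=\lfloor R/(m+\frac12)\rfloor$, put
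\[
f_0(x)=c_nf_*(x)\,p(\omega x_1),\qquad w_1(x)=\log(c_nf_*(x))+b(\omega x_1),
\]
where $c_n$ normalizes $f_0$. Then $\|f_0-f_*\|_\infty\lesssim r$ and $f_0-e^{w_1}=-c_nf_*\,g(\omega x_1)$. Approximating $f_*$ and $\log f_*$ by trigonometric polynomials, we find
\[
\|(1-S)w_1\|_2\to0,\qquad\|S(f_0-e^{w_1})\|_2\to0 .
\]
With $U=w-w_1$ and $Z=e^w-e^{w_1}$ we have
\begin{equation}\label{diff}
(1-S)U+SZ=\Xi-(1-S)w_1+S(f_0-e^{w_1}).
\end{equation}
Lemma~\ref{lem:mono} gives $\|U\|_2\lesssim\|\Xi\|_2+o(1)$ on $E$. But $w_1\ge M+2$ on a set whose measure is bounded away from zero, so $\|U\|_2\gtrsim1$ on $E$. By \eqref{resid}, $\mathbb E_{f_0}Q_n(E)\to0$, where $f_0$ depends on $n$.

\step{3} For integers $M,N\ge1$, the set
\[
\bigcup_{n\ge N}\big\{f_0\in\mathcal D:\ \mathbb E_{f_0}\Pi_n(\|\log f\|_\infty\le M)<1/N\big\}
\]
is open. It is dense by Step 2, because $f_*$ and $r$ were arbitrary. On the intersection of these sets, \eqref{blow} holds.

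\section{General Theory}\label{sec:gen}

The first theorem shows that the two smoothness classes behave in opposite ways.

\begin{theorem}\label{thm:dich}
Let $D=\T^d$ with $d\ge1$.

\noindent(1) (Supersmooth setting) If the prior is supersmooth, then \eqref{blow} holds on a residual subset of $\mathcal D$. In particular, \eqref{cons} holds only on a meagre set.

\noindent(2) (Ordinary smooth setting) If the prior is ordinary smooth, then \eqref{cons} holds for every $f_0\in\mathcal D$.
\end{theorem}

\begin{proof}
Part (1) was proved in Section~\ref{sec:ill}. For part (2), let $R=n^{1/s}$ and let $\kappa$ range over $[\min f_0,\max f_0]$. Then $V\lesssim n^{d/s}$. For $1\le|\mu|\le d$,
\[
|\partial^\mu\sigma|\lesssim\sigma(1-\sigma)\jb{\xi}^{-|\mu|},\qquad
\sigma(1-\sigma)\lesssim\min\{\jb{\xi}/R,\,R/\jb{\xi}\}^s,
\]
where $\sigma$ is viewed on $\R^d$, before its value at $0$ is changed. Since $s>d$, the function $\zeta\mapsto\sigma(R\zeta)$ and its derivatives up to order $d$ are $O(\jb{\zeta}^{-s})$. By Plancherel's theorem and the Cauchy--Schwarz inequality, its inverse Fourier transform $k_1$ satisfies $\int_{|x|>t}|k_1|\lesssim\jb{t}^{-d/2}$. Now $k$ is the periodization of $R^dk_1(R\,\cdot)$, plus a constant of order $1/n$. Hence, uniformly in $\kappa$,
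\begin{equation}\label{approxid}
\int k=1,\qquad\|k\|_1\lesssim1,\qquad\int_{|x|>t}|k|\to0\quad\text{for every }t>0 .
\end{equation}

We work under $\widetilde Q_n$ and put $u=w-w_0$. At each point $x$ of a grid of mesh $n^{-4/\gamma}$, apply Lemma~\ref{lem:score} and \eqref{bern} with $\kappa=f_0(x)$ and $y=1/\log n$. The grid has polynomial size, and $n/V$ grows at least like a power of $n$. So almost surely, with $\widetilde Q_n$-probability $1-O(n^{-5})$, we have at all grid points
\[
\kappa(w-Sw)(x)=S\big(f_0-f_0\Phi'(u)\big)(x)+o(1).
\]
By \eqref{approxid}, $w_0-Sw_0\to0$ uniformly. The last display therefore becomes
\[
\kappa u(x)=S\big((\kappa-f_0)u\big)(x)-S\big(f_0(\Phi'(u)-1-u)\big)(x)+o(1).
\]
The first term on the right is $o(1)\|u\|_\infty$, by \eqref{approxid} and the uniform continuity of $f_0$. In the second, $|\Phi'(u)-1-u|\le2\delta|u|$. Lemma~\ref{lem:convex}(1) lets us pass from the grid to $\T^d$, and we obtain
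\[
\|u\|_\infty\le(C\delta+o(1))\|u\|_\infty+o(1),
\]
with $C$ independent of $\delta$. Choose $\delta<1/(2C)$ and apply Lemma~\ref{lem:convex}(2).
\end{proof}

In practice the length scale is learned, and one might hope that the posterior will move its cutoff away from a dangerous frequency. The next theorem constructs densities for which every cutoff is dangerous. Write $\Pi_n^a$ for the posterior of the prior \eqref{se}, and put $I_n(\eta)=[n^\eta,n^{1/d-\eta}]$.

\begin{theorem}\label{thm:scale}
Let $D=[0,1]^d$ with $d\ge1$. There is a dense set of $f_0\in\mathcal D$, each infinitely differentiable except at one point, with the following properties.

\noindent(1) For all $M$ and $\eta>0$,
\[
\sup_{a\in I_n(\eta)}\Pi_n^a\big(\|\log f\|_\infty\le M\big)\to0\quad\text{a.s.}
\]
(2) Let $\Pi=\int\Pi^a\,G(da)$, where $G([t,2t])\ge\exp(-t^C)$ for some $C$ and all large $t$. Then for all $M$,
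\[
\Pi_n\big(\|\log f\|_\infty\le M\big)\to0\quad\text{a.s.}
\]
In particular, $\Pi_n(\|f-f_0\|_\infty>\varepsilon)\to1$ a.s.\ for every $\varepsilon<\min f_0$.

\noindent Furthermore, for each prior in (2), \eqref{blow} holds on a residual subset of $\mathcal D$.
\end{theorem}

Part (1) covers every data dependent choice of $a$ in $I_n(\eta)$. Part (2) covers the hyperpriors of \citet{VZ09}, as well as gamma, inverse gamma and log-normal ones.

\begin{proof}
Put $K=n/a^d$ and $R=a\{\log(\tau^2K)/\pi\}^{1/2}$, so that
\begin{equation}\label{logistic}
\sigma(\xi)=\big(1+e^{\pi(|\xi|^2-R^2)/a^2}\big)^{-1}.
\end{equation}
The derivatives of order $N$ of $\zeta\mapsto\sigma(a\zeta)$ are $O(\jb{\zeta}^N\sigma(a\zeta))$. Hence $|k(x)|\lesssim a^d(\log n)^{(d+N)/2}\jb{ax}^{-N}$ for every $N$. Uniformly in $a\in I_n(\eta)$, it follows that
\begin{equation}\label{kernel}
V\lesssim n^{1-\eta/2},\qquad\|k\|_1\le(\log n)^C,\qquad\int_{|x|>a^{-3/4}}\jb{x}\,|k(x)|\,dx=O(n^{-N})\ \text{ for every }N.
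\end{equation}
Let $E_M=\{\|\log f\|_\infty\le M\}$.

\step{1} \emph{The posterior solves the equation.} We show that almost surely, uniformly in $a\in I_n(\eta)$, the $Q_n$-probability tends to zero that $\|w\|_\infty\le M$ and yet one of the following bounds fails:
\begin{equation}\label{good}
|w(x)|\le n^{d+4}\jb{x}\ \text{ on }\R^d,\qquad
\big|w-Sw-S((f_0-e^w)1_D)\big|\le1/\log n\ \text{ on }D .
\end{equation}
By Jensen's inequality, the marginal likelihood is at least $e^{-n\tau^2/2}$. So for every event $F$,
\[
\Pi_n^a(E_{2M}\cap F)\le e^{(2M+\tau^2/2)n}\,\Pi^a(F).
\]
Since $\|w\|_\infty\le M$ implies $E_{2M}$, we may discard events of superexponentially small prior probability.

Sobolev embedding and Gaussian concentration on unit cubes show that, for all $a\le n$,
\begin{equation}\label{growth}
|W(x)|+|\nabla W(x)|\le n^{d+3}\jb{x}\quad\text{on }\R^d,
\end{equation}
outside an event of prior probability $e^{-n^2}$. The variance of $\int_DW$ is at most $\tau^2a^{-d}$. So $|\int_DW|\le K^{3/4}$ outside an event of prior probability $2\exp(-nK^{1/2}/(2\tau^2))$. Then $|c|\le K^{3/4}+M$. This gives the first bound in \eqref{good}, and also $(1-S)c=O(K^{-1/4})$.

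For the second bound, take $y=1/(4\log n)$. Apply Lemma~\ref{lem:score} on a grid of values of $x$, and apply \eqref{bern} with the Borel--Cantelli lemma on a grid of values of $(x,a)$. Grids of polynomial size suffice, because by \eqref{growth} all the functions involved have polynomially bounded Lipschitz constants.

\step{2} \emph{One patch excludes all bounded solutions.} Fix $M$, $\eta$ and a pattern of height $2M+2$. Suppose that $a\in I_n(\eta)$, that $f_0\le e^M$, and that
\begin{equation}\label{serve}
(m+\tfrac14)\omega\le R\le(m+\tfrac34)\omega .
\end{equation}
Suppose also that $f_0(x)=e^\theta p(\omega x_1)$ on a cube $B\subset D$ of side $\omega^{-1/2}$, where $|\theta|\le M$. We claim that no $w$ with $\|w\|_\infty\le M$ satisfies \eqref{good}, once $n$ exceeds a threshold depending only on $M$, $\eta$ and the pattern.

Suppose that $w$ does, and let $w_1(x)=\theta+b(\omega x_1)$ on $\R^d$. By \eqref{logistic} and \eqref{serve}, both $(1-S)w_1$ and $S(g(\omega x_1))$ tend to zero uniformly. Put
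\[
U=(w-w_1)1_B,\qquad Z=(e^w-e^{w_1})1_B,\qquad H=(1-S)U+SZ .
\]
We bound $H$ on three regions.
\begin{itemize}
\item At points of $B$ farther than $a^{-3/4}$ from $\partial B$, values outside $B$ contribute $o(1)$ to each convolution, by \eqref{kernel} and \eqref{good}. The calculation in \eqref{diff} then gives $H=o(1)$.
\item The points within $a^{-3/4}$ of $\partial B$ form a set of measure $\lesssim|B|a^{-3/4}\omega^{1/2}\lesssim|B|a^{-1/5}$. There $|H|\lesssim(\log n)^C$.
\item On the rest of $\R^d$, the integral of $H^2$ is $o(|B|)$, by \eqref{kernel} and Young's inequality.
\end{itemize}
Thus $\|H\|_2^2=o(|B|)$, and Lemma~\ref{lem:mono} gives $\|U\|_2^2=o(|B|)$. But $B$ contains many periods of $w_1$, and so $w_1\ge M+1$ on a fixed proportion of $B$. This is a contradiction.

\step{3} \emph{Construction of $f_0$.} Let $f_*\in\mathcal D$ be smooth, and constant on a closed cube $D_0$ in the interior of $D$. Such densities are dense. Fix a small $r>0$. For $i\ge1$, take a pattern $(m_i,b_i,g_i,p_i)$ of height $2i+2$ and amplitude $r/i$. Let $n_i$ be the threshold of Step 2 for this pattern, with $M=i$ and $\eta=1/i$.

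Given $R_1<R_2<\cdots$, the frequencies $\omega$ of level $i$ are the terms of a geometric progression with first term $R_i/(m_i+\frac14)$ and ratio $(m_i+\frac34)/(m_i+\frac14)$. We take finitely many terms, enough for the intervals in \eqref{serve} to cover $[R_i,R_{i+1}]$. Choose $R_i\ge n_i$ so large that every $\omega$ of level $i$ satisfies
\begin{equation}\label{large}
\omega\ge(m_i+1)^4,\qquad\omega\ge\|p_i'\|_\infty,\qquad\omega^{-1/10}\le\max_{j\ne0}|\widehat{p_i}(j)|,
\end{equation}
and that the sum of $2\omega^{-1/4}$ over all levels is less than the side of $D_0$.

To each pair $(i,\omega)$ assign a cube $B$ of side $\omega^{-1/2}$, called a patch. Line the patches up in $D_0$ so that the doubled cubes $2B$ have disjoint interiors and accumulate at a single point. Let $\chi_B$ be a rescaled copy of a fixed smooth function with values in $[0,1]$, equal to one on $B$ and supported inside $2B$. Define
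\[
f_0(x)=c_0f_*(x)\Big\{1+\sum_{(i,\omega)}\chi_B(x)\big(p_i(\omega x_1)-1\big)\Big\},
\]
where $c_0$ normalizes. The amplitudes tend to zero, so $f_0\in\mathcal D$. It is smooth except at the accumulation point, and $\|f_0-f_*\|_\infty\lesssim r$.

For $a\in I_n(\eta)$ and large $n$ we have $n^\eta\le R\le n$. The level $i$ with $R_i\le R<R_{i+1}$ therefore tends to infinity uniformly in $a$, and $n\ge R_i\ge n_i$. So Step 2 applies to some patch of level $i$. Together with Step 1, this proves part (1).

\step{4} \emph{The hyperprior.} The posterior is a mixture of the $\Pi_n^a$. By part (1), it is enough to show that $\Pi_n(E_M,\ a\notin I_n(\eta))\to0$ almost surely, for some $\eta>0$.

\step{4.1} We first show that, for some $c_1>0$, almost surely for large $n$,
\begin{equation}\label{evid}
\int\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)}\,\Pi(df)\ge\exp(-n^{1-c_1}).
\end{equation}
Let $w_T$ be the logarithm of the expression for $f_0$ with the terms having $\omega>T$ deleted. It is uniformly bounded and, by \eqref{large}, $CT^2$-Lipschitz. It equals $w_0$ outside a set $A_T$ of measure $O(T^{-1/4})$. Extend $w_T$ to a compactly supported function on $\R^d$ with bounds of the same order, and convolve it with a Schwartz kernel band limited to $|\xi|\le T^3$. This gives $h$ with $\|h-w_T\|_\infty\lesssim1/T$. For $a\in[T^3,2T^3]$, its squared Cameron--Martin norm is $\int|\widehat h|^2/\lambda_a\lesssim a^d$.

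The covering numbers of $D$ in the canonical metric of $W$ are $O((a/\epsilon)^d)$. Talagrand's small ball bound \citep[see][Section 3]{LS} therefore gives
\[
\Pi^a\Big(\sup_{x,y\in D}|W(x)-W(y)|\le1/T\Big)\ge\exp\{-C(aT)^d\}.
\]
Shifting by $h$ and integrating over $a$, we find that $\|\log f-w_T\|_\infty\lesssim T^{-1/4}$ with prior probability at least $\exp(-T^{C})$. For such $f$, the log likelihood ratio is at least $-Cn\{T^{-1/4}+\mathbb P_n(A_T)\}$. Take $T$ to be a small power of $n$. Hoeffding's inequality gives $\mathbb P_n(A_T)\lesssim T^{-1/4}$ eventually, and \eqref{evid} follows.

By \eqref{evid}, Markov's inequality and the Borel--Cantelli lemma, we have $\Pi_n(F_n)\to0$ almost surely whenever there are tests $\phi_n$, eventually zero almost surely, with
\begin{equation}\label{test}
\int_{F_n}\mathbb E_f(1-\phi_n)\,d\Pi\le\exp(-n^{1-c_1/2}).
\end{equation}
We may assume $c_1<1$, and we fix $\eta<c_1/(16d)$.

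\step{4.2} Let $a>n^{1/d-\eta}$. Evaluate $W$ on a lattice in $D$ of spacing $L/a$, with $N\asymp(a/L)^d$ points. For large $L$, the covariance matrix has its eigenvalues in $\tau^2[1-\epsilon,1+\epsilon]$. The joint density is then at most $\{(1+\epsilon)/(1-\epsilon)\}^{N/2}$ times that of independent normal variables of variance $\tau^2(1+\epsilon)$. On $E_M$, all the values are within $2M$ of the first one. With $q=P(|\mathcal N(0,\tau^2)|\le2M)<1$ and $\epsilon$ small, this gives $\Pi^a(E_M)\le q^{N/2-1}$. So \eqref{test} holds for $F_n=E_M\cap\{a>n^{1/d-\eta}\}$, with $\phi_n=0$.

\step{4.3} Let $a<n^\eta$. Let $\varphi$ be a fixed Schwartz kernel, rescaled so that its Fourier transform equals one on $|\xi|\le n^{2\eta}$. Every derivative of $W-\varphi*W$ has superpolynomially small variance. So, outside an event of prior probability $2e^{-n^2}$, we have both \eqref{growth} and $|\nabla(W-\varphi*W)|\le1$ on $D$. Since $\nabla\varphi$ annihilates constants and $D_0$ is interior to $D$, it follows on $E_M$ that $|\nabla\varphi*W|\lesssim n^{2\eta}$ on $D_0$. Thus $f$ is $Cn^{2\eta}$-Lipschitz there.

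Take a patch $B$ that satisfies \eqref{serve} with $R$ replaced by $n^{4\eta}$. By \eqref{large}, $n^{3\eta}\le\omega\le n^{4\eta}$. Let $B'\subset B$ be a box of at least half its volume which spans a whole number of periods in $x_1$. Let $v=1_{B'}e^{-2\pi ij\omega x_1}$, where $j$ attains the maximum in \eqref{large}. Then
\[
\Big|\int vf_0\Big|\gtrsim|B|\,\omega^{-1/10},\qquad\Big|\int vf\Big|\lesssim|B|\,n^{2\eta}/\omega\le|B|\,\omega^{-1/3}.
\]
These two integrals differ by at least $n^{-4d\eta}$ for large $n$. By Hoeffding's inequality, the test which rejects when $|\mathbb P_nv-\int vf_0|>n^{-4d\eta}/2$ has both error probabilities at most $4\exp(-n^{1-8d\eta}/C)$. So \eqref{test} holds for $F_n=E_M\cap\{a<n^\eta\}$, and part (2) is proved.

The last assertion follows as in Step 3 of Section~\ref{sec:ill}, since the densities just constructed are dense.
\end{proof}

For the hyperpriors of \citet{VZ09}, the posterior is $\LL_1$ consistent at these same densities. Indeed, their Theorem 3.1, applied with a small H\"older exponent, supplies sieves of entropy $o(n)$ whose complements have prior mass at most $\exp(-2n^{1-c_1/2})$. Then \eqref{test} holds for the complement of any $\LL_1$ neighborhood of $f_0$.

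For a fixed length scale, we can say how much smoothness restores consistency. The critical exponent turns out to be the classical one for uniform convergence of spherical partial sums \citep[see][]{AIN}.

\begin{theorem}\label{thm:holder}
Let $D=\T^d$ with $d\ge3$, and take the prior \eqref{se} with fixed $a$.

\noindent(1) If $\beta>(d-1)/2$, then \eqref{cons} holds for every $f_0\in\mathcal D\cap C^\beta$.

\noindent(2) If $0<\beta<(d-1)/2$, there is $f_0\in\mathcal D\cap C^\beta$ for which \eqref{cons} fails, even in probability.
\end{theorem}

\begin{proof}
Now $R\asymp(\log n)^{1/2}$, and \eqref{logistic} gives
\begin{equation}\label{sharp}
|\sigma(\xi)-1_{|\xi|\le R}|\le e^{-R\,||\xi|-R|/C},\qquad\|Sv\|_\infty\lesssim R^{d/2}\|v\|_2 .
\end{equation}

(1) Put $\|v\|_*=\|v\|_\infty+R^{d/4}\|v\|_4$. For $l\in\mathbb Z$, let $\Delta_l$ project onto the frequencies with $l\le|\xi|-R<l+1$. The spectral cluster estimate of \citet{Sogge88} states that projection onto a unit shell of radius $\rho$ maps $\LL_2$ to $\LL_q$ with norm $O(\jb{\rho}^{d(1/2-1/q)-1/2})$, for $q\ge2(d+1)/(d-1)$. Since $d\ge3$, it applies with $q=4$ and $q=\infty$, and yields
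\begin{equation}\label{sogge}
\|\Delta_lv\|_*\lesssim(R+|l|)^{(d-1)/2}\|\Delta_lv\|_2 .
\end{equation}

\step{1} We show that $\|Sv\|_*\lesssim R^{(d-1)/2}\|v\|_\infty$, by the usual localization argument for Riesz means \citep{Sogge87}. Let $\varphi$ be an even Schwartz function on $\R$, with integral one and Fourier transform supported in $[-\frac14,\frac14]$. Let $\sigma_j(\xi)$ be the convolution of $1_{[-R,R]}$ with $2^{-j}\varphi(2^{-j}\cdot)$, evaluated at $|\xi|$. With $J=\lfloor\log_2R\rfloor$, write
\[
\sigma=(\sigma-\sigma_0)+\sum_{j=1}^J(\sigma_{j-1}-\sigma_j)+\sigma_J .
\]
Give the first term index $0$ and the last index $J$. The term of index $j$ is $O(\jb{2^{-j}(|\xi|-R)}^{-N})$ for every $N$. By \eqref{sogge} and the Cauchy--Schwarz inequality, the corresponding operator satisfies
\[
\|T_jv\|_*\lesssim2^{j/2}R^{(d-1)/2}\|v\|_2 .
\]
For $j\ge1$, finite propagation speed shows that the kernel of $T_j$ is supported in $|x|\le2^{-j}$. On a cube of side $2^{-j}$ we may thus replace $v$ by its restriction to the tripled cube, whose $\LL_2$ norm is $O(2^{-jd/2}\|v\|_\infty)$. Summing fourth powers over the $2^{jd}$ cubes gives
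\[
\|T_jv\|_*\lesssim2^{j/2-jd/4}R^{(d-1)/2}\|v\|_\infty .
\]
This is summable in $j$ because $d>2$.

By Jackson's theorem, $w_0$ is within $O(R^{-\beta})$ of a trigonometric polynomial with frequencies in $|\xi|\le R/2$. By \eqref{sharp}, $1-S$ is exponentially small on this polynomial. Let $\Omega$ be the operator with multiplier $(R-|\xi|)_+$, and note that $\Omega(1-S)$ is uniformly bounded on $\LL_2$. So $h=(1-S)w_0$ satisfies
\begin{equation}\label{hbound}
\|h\|_2+\|\Omega h\|_2\lesssim R^{-\beta},\qquad\|h\|_*\lesssim R^{(d-1)/2-\beta}.
\end{equation}

\step{2} We solve the linearized equation. Let $\mathcal Av=(1-S)v+S(f_0v)$. This is a compact perturbation of the identity, so by Lemma~\ref{lem:mono} it is invertible on $\LL_2$, with a uniformly bounded inverse. Let $u_1=-\mathcal A^{-1}h$ and $z=u_1+h$. Then
\begin{equation}\label{zeq}
z=S\big((f_0-1)(h-z)\big),\qquad\|z\|_2\lesssim R^{-\beta}.
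\end{equation}

The commutator $[\Omega,f_0]$ of $\Omega$ with multiplication by $f_0$ is bounded on $\LL_2$, uniformly in $R$. To see this, write $f_0=\sum_{j\ge1}f_j$, where $f_j$ has frequencies in $|\xi|\le2^j$ and $\|f_j\|_\infty\lesssim2^{-j\beta}$. Split the frequencies into shells of width $2^j$. Multiplication by $f_j$ connects only equal or adjacent shells, and on three adjacent shells the multiplier of $\Omega$ is within $3\cdot2^j$ of a constant. So $\|[\Omega,f_j]\|\lesssim2^{j(1-\beta)}$, which is summable because $\beta>1$.

Applying $\Omega$ to \eqref{zeq} gives
\[
\mathcal A\,\Omega z=S\big((f_0-1)\Omega h\big)+S[\Omega,f_0](h-z),
\]
and hence $\|\Omega z\|_2\lesssim R^{-\beta}$. By the Cauchy--Schwarz inequality, $\sum_{l\le0}\|\Delta_lz\|_2\lesssim R^{-\beta}$. For $l\ge1$, \eqref{sharp} and \eqref{zeq} give $\|\Delta_lz\|_2\lesssim e^{-l}R^{-\beta}$. From \eqref{sogge} and \eqref{hbound} we conclude that
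\[
\|u_1\|_*\lesssim R^{(d-1)/2-\beta}\to0 .
\]

\step{3} Take $\delta=1$ in $\widetilde Q_n$, and put $u=w-w_0$. Apply Lemma~\ref{lem:score} and \eqref{bern} on a grid of polynomial size, and use Lemma~\ref{lem:convex}(1) between grid points. Almost surely, with $\widetilde Q_n$-probability $1-O(n^{-5})$,
\[
(1-S)u+S\big(f_0(\Phi'(u)-1)\big)=-h+\widetilde\Xi,\qquad\|\widetilde\Xi\|_\infty\lesssim n^{-1/4}.
\]
Put $U=u-u_1$, $Z=f_0(\Phi'(u)-\Phi'(u_1))$ and $\rho=f_0(1+u_1-\Phi'(u_1))$. Subtracting $\mathcal Au_1=-h$ gives
\[
(1-S)U+SZ=\widetilde\Xi+S\rho .
\]
Here $\|\rho\|_2\lesssim\|u_1\|_4^2=o(R^{-d/2})$, so $\|U\|_2=o(R^{-d/2})$ by Lemma~\ref{lem:mono}. Since $U=S(U-Z+\rho)+\widetilde\Xi$, \eqref{sharp} gives $\|U\|_\infty=o(1)$. Thus $\|u\|_\infty=o(1)$, and Lemma~\ref{lem:convex}(2) completes the proof of (1).

\vspace{0.5em}
(2) Let $\mathcal J(x)$ be the average of $e^{2\pi i\theta\cdot x}$ over unit vectors $\theta$. By stationary phase, $\mathcal J$ and all its derivatives are $O(\jb{x}^{-(d-1)/2})$. Let $\chi$ be smooth and supported in $|x|<1/2$, with $\chi(0)=1$. For a small $\epsilon>0$, define
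\[
b_l(x)=\chi(x)\,\mathcal J\big((R+(2l-1)R^\epsilon)x\big),\qquad v=\sum_{l=0}^d(-1)^l\binom dl\,b_l .
\]
Then $b_0(0)=1$ and $v(0)=0$. Also $\|b_0\|_4^2\lesssim R^{-d/2}$, since $2(d-1)>d$.

Apart from the factor $\chi$, the function $v$ is a finite difference of $t\mapsto\mathcal J(tx)$, of order $d$ and step $2R^\epsilon$. We have $\partial_t^d\mathcal J(tx)=t^{-d}F(tx)$, where $F$ and all its derivatives are $O(\jb{x}^{(d+1)/2})$. Hence $\|\partial^\mu v\|_\infty\lesssim R^{d\epsilon+|\mu|-(d-1)/2}$ for every $\mu$. For $\epsilon$ small enough, interpolation gives $\|v\|_{C^\beta}\to0$.

Let $f_*$ be a smooth density with $1/2<f_*<2$, and let $0<\delta<1$. Put
\[
f_0=c_nf_*(1+\delta v),\qquad w_1=\log(c_nf_*)+\delta b_0,\qquad\rho=c_nf_*(1+\delta b_0-e^{\delta b_0}),
\]
where $c_n\to1$ normalizes $f_0$. Then $f_0\to f_*$ in $C^\beta$, and $f_0-e^{w_1}=c_n\delta f_*(v-b_0)+\rho$.

The Fourier coefficients of $b_l$ and $f_*b_l$ decay faster than any power of the distance to the sphere of radius $R+(2l-1)R^\epsilon$. This sphere lies inside the cutoff for $l=0$, and outside it for $l\ge1$. By \eqref{sharp}, both $(1-S)w_1$ and $S(f_*(v-b_0))$ are uniformly $O(R^{-N})$ for every $N$. So, with $U=w-w_1$ and $Z=e^w-e^{w_1}$, identity \eqref{diff} reads
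\[
(1-S)U+SZ=\Xi+S\rho+O(R^{-N}).
\]
On the event $\|w-w_0\|_\infty\le\delta/2$, Lemma~\ref{lem:mono} and \eqref{sharp} yield, as in Step 3,
\[
|U(0)|\le C\delta^2+CR^{d/2}\|\Xi\|_2+|\Xi(0)|+o(1),
\]
with $C$ independent of $f_*$ and $\delta$. On the same event $|U(0)|\ge\delta/2$, because $w_1(0)=w_0(0)+\delta$. Fix $\delta<1/(4C)$. By \eqref{resid},
\[
\mathbb E_{f_0}\Pi_n\big(\|\log f-\log f_0\|_\infty\le\delta/4\big)\to0,
\]
where $f_0$ depends on $n$.

For fixed $n$, this expectation is upper semicontinuous in $f_0$. Consider the Baire space of densities with $1/2<f_0<2$ in the $C^\beta$ closure of the smooth densities. The argument of Step 3 in Section~\ref{sec:ill} shows that the expectation has lower limit zero on a residual subset of this space.
\end{proof}

\section{Discussion}\label{sec:disc}

Equation \eqref{heur} separates the two metrics. It is stable in $\LL_2$ for every stationary prior, because this requires only $0\le\sigma\le1$. In the supremum metric, what matters is the size of $\|k\|_1$, which stays bounded for ordinary smooth priors but not for a sharp cutoff. The failure therefore differs from the data tracking of \citet{BSW}. It comes from bias, and it is caused by the smoothness of the prior. It also shows that a restriction on the Fourier partial sums of $f_0$, like the one in \citet{HW}, reflects a real obstruction for supersmooth Gaussian priors.

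Some cases remain open. Theorem~\ref{thm:holder} does not treat the endpoint $\beta=(d-1)/2$, the dimensions $d\le2$, or the cube, where the boundary may change the exponent. Theorem~\ref{thm:scale} does not identify the modulus of continuity which restores consistency when the length scale is learned, and it keeps the variance $\tau^2$ fixed.

\end{document}
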